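# Replica partition functions of real and quaternion Ginibre matrices at non-integer replica indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzieper proved that the one-point replica partition function of the complex Ginibre ensemble is a Painlevé V τ-function for every real replica index $n>-1$. We extend this exact solution to the real and quaternion Ginibre ensembles. We allow any number $m$ of distinct nonzero points, complex indices with real parts above $-1$, and matrix sizes $N\ge m+1$. Up to an elementary factor, the complex partition function is a τ-function of the Jimbo–Miwa–Môri–Sato system of rank $m+1$. Away from its zeros, of which there are none for real indices, the squares of the real and quaternion partition functions equal this τ-function times explicit factors and determinants of order $m+1$. The entries of these determinants solve linear differential systems. All ingredients come from one integral operator, in which $N$ and the indices are parameters. For points held fixed, we obtain the large-$N$ limits with exponentially small errors.

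## I. Introduction

***Non-integer replicas.***—The replica method extracts the spectral statistics of a non-Hermitean random matrix $H$ from averages of $|\det(z-H)|^{2n}$ near $n=0$. Fermionic integrals compute these averages only for positive integers $n$. For Gaussian $N\times N$ matrices they grow roughly like $(n!)^N$, too fast for Carlson's uniqueness theorem. A formula for non-integer $n$ therefore needs a proof of its own.

Kanzieper [1] gave one for the complex Ginibre ensemble ($\beta=2$) with a single point $z$: the average is a Painlevé V τ-function for all real $n>-1$. He also suggested that the resulting small-$n$ expansion has analogues in the real ($\beta=1$) and quaternion ($\beta=4$) ensembles.

***What is known.***—For integer indices there are dual integrals, determinants and Pfaffians in all three classes [2–4]. For $\beta=2$, Deaño and Simm [5] derived Painlevé scaling limits from such formulas, and Lahiry and Wolfs [6] treated integer indices growing with $N$.

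For non-integer indices, most results are asymptotic. Webb and Wong [7] treated one bulk point for $\beta=2$. Bourgade, Dubach, Hartung and Keles [8] treated several mesoscopically separated points. Cipolloni and Landon [9] obtained such asymptotics for real and complex matrices with independent entries.

At finite $N$, the real ensemble with one real point reduces to a classical non-central Wishart moment [10]. We know of no earlier counterpart of Kanzieper's theorem for $\beta=1,4$ at a non-real point or at several points.

***Results and sources of the method.***—Theorem 1 below evaluates the real and quaternion partition functions. Theorem 2 gives the differential equations that replace Painlevé V, namely those of Jimbo, Miwa, Môri and Sato (JMMS) [11] and two linear systems. Theorem 3 gives the limit $N\to\infty$ at fixed points. In this limit the distances between the points, and to the real axis, are of the order of the level spacing.

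Several ideas come from earlier work.

- Planar orthogonality was turned into contour orthogonality by Stokes' theorem in [12]. For several points this was done by Lee and Yang [13], who use similar systems of cuts, and in [14].
- Our intermediate formula for $\beta=2$ is in the spirit of the Borodin–Okounkov–Geronimo–Case identity [15].
- The commutator method is that of [16]. Moment determinants on contours were identified as τ-functions in [17].
- The finite-rank comparison of $\beta=1,4$ with $\beta=2$ is modelled on the Hermitean theory of Tracy and Widom [18]. For the link between the quaternion and complex bilinear forms, see also [19].

Section II contains the definitions and theorems, Sec. III the derivations, and Sec. IV a discussion. Two longer proofs are deferred to Appendices A and B.

## II. The three Ginibre ensembles: Definitions and main results

***Preliminaries.***—For $\beta=2$, the matrix $H$ is complex, of size $N\times N$, with density proportional to $e^{-\operatorname{tr}HH^\dagger}$. For $\beta=1$ it is real. For $\beta=4$, $N$ is even and $H$ is a quaternion matrix written as an $N\times N$ complex matrix. In the last two cases the density is proportional to $e^{-\frac12\operatorname{tr}HH^\dagger}$.

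Throughout, $z_1,\dots,z_m$ are distinct and nonzero, and $\operatorname{Re}n_j>-1$. The replica partition functions are
$$
Z^{(2)}=\mathbb E\prod_{j=1}^m|\det(z_j-H)|^{2n_j},\qquad
Z^{(\beta)}=\mathbb E\prod_{j=1}^m|\det(z_j-H)|^{n_j}\quad(\beta=1,4).\tag{1}
$$
For $\beta=1,4$ one has $|\det(\bar z-H)|=|\det(z-H)|$. We then take the data to be *symmetric*: each non-real point is listed together with its conjugate, and the two carry the same index.

Put $\nu=n_1+\dots+n_m$ and $M=N+\nu$, and set $z_0=0$, $n_0=M$. Products over points run from $1$ to $m$. We write $\mathcal P_N$ for the polynomials of degree less than $N$, $f_{[k]}$ for the coefficient of $x^k$ in $f$, and $G$ for the Barnes function.

***Cuts.***—If no three of $z_0,\dots,z_m$ are collinear, let
$$
\Gamma_{0j}=[0,z_j],\qquad \Gamma_{kj}=\{z_j+t(z_j-z_k):t\ge0\}\qquad(j,k\ge1,\ j\ne k).
$$
In general we bend the cuts slightly. Let $\epsilon$ be less than a hundredth of the smallest distance between $z_0,\dots,z_m$. Choose points $z_j^\circ$ in the discs $|x-z_j|<\epsilon$, $j\ge1$, so that no three of $0,z_1^\circ,\dots,z_m^\circ$ are collinear. Transport their cuts by a diffeomorphism that is compactly supported in these discs and sends $z_j^\circ$ to $z_j$. In either case, two cuts whose labels share an index meet at most in a common endpoint.

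On $\Omega_k=\mathbb C\setminus\bigcup_j\Gamma_{kj}$ fix holomorphic branches of
$$
\phi_0(x)=x^N\prod_j(1-z_j/x)^{-n_j},\qquad
\phi_k(x)=e^{x\bar z_k}\prod_{j\ne k}(x-z_j)^{-n_j}\quad(k\ge1),\tag{2}
$$
with $\phi_0\sim x^N$ at infinity.

For $j\ge1$, let $\gamma_{kj}$ be the counterclockwise keyhole contour around $\Gamma_{kj}$. It consists of the two banks of the cut and a small circle enclosing $z_j$. Let each $\gamma_{k0}$ be the clockwise circle $|x|=R$, where $R>\max|z_j|+\epsilon$.

***The integral operator.***—For vectors of functions $g=(g_0,\dots,g_m)$, consider the system
$$
g=e+\mathcal Cg,\qquad
(\mathcal Cg)_j(x)=\sum_{\substack{k=0\\k\ne j}}^m\frac1{2\pi i}\int_{\gamma_{kj}}\frac{\phi_k(s)g_k(s)}{\phi_j(s)}\,\frac{ds}{s-x},\tag{3}
$$
with a given source $e$. Here $g_0$ is taken inside the circle $|x|=R$, and $g_j$ outside the keyholes $\gamma_{kj}$.

Let $\gamma$ be the disjoint union of the keyholes. On $\gamma_{kj}$ put $u=g_k$ and $d\mu=\phi_k\,ds/(2\pi i\phi_j)$. Substituting the equations with $j\ge1$ into the one with $j=0$ turns (3) into
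$$
u(y)=\hat e(y)+\int_\gamma L(y,s)u(s)\,d\mu(s).
$$
For $y\in\gamma_{il}$ and $s\in\gamma_{kj}$, the kernel is
$$
L(y,s)=\frac{\delta_{ij}}{s-y}\quad(i\ge1),\qquad
L(y,s)=\frac1{2\pi i}\oint_{|x|=R}\frac{\phi_j(x)}{\phi_0(x)}\frac{dx}{(x-s)(x-y)}\quad(i=0),\tag{4}
$$
where $\oint$ is counterclockwise. The source is $\hat e=e_i$ for $i\ge1$ and $\hat e=e_0+(\mathcal Ce)_0$ for $i=0$.

For $\operatorname{Re}M>0$ the measure $\mu$ is finite, and it decays exponentially along the rays. The kernel is bounded. Indeed, $\gamma_{kj}$ and $\gamma_{jl}$ are a positive distance apart, and $\phi_j/\phi_0$ is holomorphic where $\gamma_{kj}$ crosses the circle. Hence
$$
\mathcal D_N=\sum_{r\ge0}\frac{(-1)^r}{r!}\int_{\gamma^r}\det[L(s_a,s_b)]_{a,b=1}^r\,d\mu(s_1)\cdots d\mu(s_r)\tag{5}
$$
converges and is holomorphic in the indices. If $\mathcal D_N\ne0$, the equation for $u$ is uniquely solvable in $L^1(|\mu|)$.

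For $0\le a\le m$, let $\chi^a$ and $\psi^a$ solve (3) with the sources $e_j=\delta_{aj}$ and $e_j=\delta_{aj}/(x-z_j)$, respectively. Put
$$
P_a=\sum_{j=0}^m\phi_j\chi_j^a,\qquad Q_a=\sum_{j=0}^m\phi_j\psi_j^a.\tag{6}
$$
These will turn out to be rational functions. We also need the constants
$$
K=\prod_j\frac{e^{n_j|z_j|^2}}{G(1+n_j)}\prod_{j<k}|z_j-z_k|^{-2n_jn_k},\qquad
\mathfrak m_s=\frac{2^{s/2}}{\sqrt\pi}\,\Gamma\Big(\frac{s+1}2\Big),
$$
$$
\rho_j=\phi_j(z_j),\qquad
\kappa_j=\Gamma(1+n_j)\,\rho_j\,e^{-|z_j|^2}\prod_{k\ne j}|z_j-z_k|^{2n_k}.
$$
The complex ensemble is the starting point for the other two.

**Proposition.** *If $N\ge1$ and $\operatorname{Re}M>0$, then*
$$
Z^{(2)}=\frac{G(M+1)}{G(N+1)}\,K\,\mathcal D_N.\tag{7}
$$
*In particular, $\mathcal D_N>0$ for real indices.*

***Real and quaternion matrices.***—Define
$$
\omega(\lambda)=e^{-|\lambda|^2}\prod_j|\lambda-z_j|^{2n_j},\qquad
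v(x)=e^{-x^2/2}\prod_j|x-z_j|^{n_j},\qquad
D=x-\partial_x-\sum_{j=1}^m\frac{n_j}{x-z_j}.
$$
With $\varepsilon(y)=\operatorname{sgn}(y)\operatorname{erfc}(\sqrt2|y|)$, introduce two bilinear forms:
$$
\langle f,g\rangle=\frac1\pi\int_{\mathbb C}f(\lambda)g(\bar\lambda)\,\omega\,d^2\lambda,
$$
$$
\sqrt{2\pi}\,[f,g]=\iint_{x>y}f(x)g(y)v(x)v(y)\,dx\,dy
-i\int_{\mathbb C}f(\lambda)g(\bar\lambda)\,\varepsilon(\operatorname{Im}\lambda)\,e^{2(\operatorname{Im}\lambda)^2}\omega\,d^2\lambda.\tag{8}
$$

Next, draw disjoint cuts from the $z_j$ to $-i\infty$ which, for $|x|\ge R$, are vertical rays in the lower half-plane. On their complement take the branch of $W=\prod_j(x-z_j)^{n_j}$ with $W\sim x^\nu$ at $+\infty$. Integrating within this domain, set
$$
\ell_0(f)=\int_{-\infty}^{+\infty}fWe^{-x^2/2}dx,\qquad
\ell_j(f)=n_j\int_{z_j}^{+\infty}fWe^{-x^2/2}dx\quad(j\ge1).\tag{9}
$$
If $f$ has a simple pole at $z_j$, then $\ell_j(f)$ means the holomorphic continuation from $\operatorname{Re}n_j>0$ to $\operatorname{Re}n_j>-1$. Finally, let
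$$
J=\det\Big(\ell_a(1),\ \ell_a\big(\tfrac{\rho_1}{x-z_1}\big),\dots,\ell_a\big(\tfrac{\rho_m}{x-z_m}\big)\Big)_{a=0}^m .
$$

**Theorem 1.** *Let the data be symmetric, $N\ge m+1$ and $\mathcal D_N\ne0$. Then, for $N$ of either parity,*
$$
\big(Z^{(1)}\big)^2=
\frac{(-1)^{N-1}\,\mathfrak m_N\,Z^{(2)}}{\Gamma(M)\prod_j\kappa_j\prod_{j<k}(\bar z_k-\bar z_j)}\,
\det\Big([x^a,Q_0],[x^a,P_1],\dots,[x^a,P_m]\Big)_{a=0}^m.\tag{10}
$$
*Moreover $J\ne0$, and for even $N$,*
$$
\big(Z^{(4)}\big)^2=\frac{Z^{(2)}}{\mathfrak m_N\,J}\,
\det\Big(\ell_a(P_0),\ell_a(Q_1),\dots,\ell_a(Q_m)\Big)_{a=0}^m.\tag{11}
$$

The squares determine $Z^{(1)}$ and $Z^{(4)}$, since both are holomorphic in the indices and positive for real indices.

***Differential equations.***—Let $\alpha_j(g)$ and $\eta_j(g)$ be obtained from $(\mathcal Cg)_j$ on replacing $1/(s-x)$ by $1$ and by $n_j/(s-z_j)$, respectively. Define matrices with indices $0,\dots,m$ by
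$$
A_{aj}=\delta_{aj}-\alpha_j(\psi^a),\qquad B_{aj}=n_j\delta_{aj}+\eta_j(\chi^a),\qquad \mathsf z=\operatorname{diag}(z_0,\dots,z_m).
$$
Let $d$ be the differential in $z_1,\bar z_1,\dots,z_m,\bar z_m$, taken with fixed contours and continuously varying branches. Put $\Theta_{aa}=d|z_a|^2$ and $\tilde\Theta_{aa}=0$. For $a\ne j$, put
$$
\Theta_{aj}=-(AB)_{aj}\,d\log(z_a-z_j),\qquad
\tilde\Theta_{aj}=(BA)_{aj}\,d\log(\bar z_a-\bar z_j).
$$
For $0\le b\le m$, let $h_b$ be the polynomial of degree less than $m$ with $h_b(z_j)=z_j^b\,dz_j$ for $j\ge1$. Define an elementary matrix $\mathcal B$ of one-forms by
$$
-x^b\sum_{j=1}^m\frac{n_j\,dz_j}{x-z_j}-Dh_b=\sum_{c=0}^m x^c\,\mathcal B_{cb}.\tag{12}
$$
The poles on the left cancel.

**Theorem 2.** *(a) Let $N\ge1$, $\operatorname{Re}M>0$ and $\mathcal D_N\ne0$. Then $(AB)_{jj}=(BA)_{jj}=n_j$ for $0\le j\le m$, and $A,B$ solve the JMMS equations*
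$$
dA=\Theta A-A\tilde\Theta-d\mathsf z\,A\bar{\mathsf z}-\mathsf zA\,d\bar{\mathsf z},\qquad
dB=\tilde\Theta B-B\Theta+d\bar{\mathsf z}\,B\mathsf z+\bar{\mathsf z}B\,d\mathsf z.\tag{13}
$$
*The function $\tau=Z^{(2)}\prod_{j<k}|z_j-z_k|^{2n_jn_k}$ is their τ-function. That is, for $i\ge1$ and with $k$ running over $0,\dots,m$,*
$$
\partial_{z_i}\log\tau=(A\bar{\mathsf z}B)_{ii}+\sum_{k\ne i}\frac{(AB)_{ik}(AB)_{ki}}{z_i-z_k},\qquad
\partial_{\bar z_i}\log\tau=(B\mathsf zA)_{ii}+\sum_{k\ne i}\frac{(BA)_{ik}(BA)_{ki}}{\bar z_i-\bar z_k}.\tag{14}
$$

*(b) Assume the hypotheses of Theorem 1. Let $\Xi^{(1)}$ and $\Xi^{(4)}$ have entries $[x^b,p]$ and $\ell_b(p)$, with rows labelled by $p=P_0,\dots,P_m,Q_0,\dots,Q_m$ and columns by $b=0,\dots,m$. Along variations that keep the data symmetric,*
$$
d\Xi^{(1)}=\mathcal A\,\Xi^{(1)}+\Xi^{(1)}\mathcal B,\qquad d\Xi^{(4)}=\mathcal A\,\Xi^{(4)},\qquad
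\mathcal A=\begin{pmatrix}\tilde\Theta+\bar{\mathsf z}\,d\bar{\mathsf z}&d\bar{\mathsf z}\,B-B\,d\mathsf z\\ A\,d\bar{\mathsf z}-d\mathsf z\,A&\Theta-\mathsf z\,d\mathsf z\end{pmatrix}.\tag{15}
$$
*These are identities between meromorphic functions of the indices.*

The determinants in (10) and (11) are minors of $\Xi^{(1)}$ and $\Xi^{(4)}$.

***Large matrices.***—Delete the index $0$ from (3)–(6). Call the resulting $N$-independent objects $\mathcal D_\infty$, $P_j^\infty$ and $Q_j^\infty$. Put
$$
\mathsf b_a=\int_{\mathbb R}x^av(x)\,dx,\qquad
(\varpi_0,\dots,\varpi_m)=\sqrt{\pi/2}\;(1+e^{i\pi\nu},n_1,\dots,n_m).
$$

**Theorem 3.** *Let the data be symmetric and the points fixed. As $N\to\infty$, through even values for $\beta=4$,*
$$
\big(Z^{(1)}\big)^2=\frac{G(M+1)\,\mathfrak m_N}{G(N+1)\,\mathfrak m_M}\big(F_1+O(e^{-cN})\big),\qquad
\big(Z^{(4)}\big)^2=\frac{G(M+1)\,\mathfrak m_M}{G(N+1)\,\mathfrak m_N}\big(F_4+O(e^{-cN})\big),
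$$
*with $c>0$, locally uniformly in the indices. The functions $F_1,F_4$ are holomorphic for $\operatorname{Re}n_j>-1$ and equal $1$ at $n=0$. Where $\mathcal D_\infty\ne0$, they are*
$$
F_1=\frac{K\mathcal D_\infty\det\big(\mathsf b_a,[x^a,P_1^\infty],\dots,[x^a,P_m^\infty]\big)_{a=0}^m}{\sqrt{2\pi}\,\prod_j\kappa_j\prod_{j<k}(\bar z_k-\bar z_j)},\qquad
F_4=\frac{K\mathcal D_\infty}{J}\det\big(\varpi_a,\ell_a(Q_1^\infty),\dots,\ell_a(Q_m^\infty)\big)_{a=0}^m.
$$

## III. Exact evaluation of the replica partition functions

### A. The planar weight and the complex ensemble

The following lemma, proved in Appendix A, connects the system (3) with the weight $\omega$.

**Lemma.** *Let $\operatorname{Re}n_j>0$ and $N\ge0$. Let $g$ solve (3) with $e_j=a_j+b_j/(x-z_j)$, where $b_0=0$ if $N=0$. Put $p=\sum_{j=0}^m\phi_jg_j$.*

*(i) The function $g_0-b_0/x$ is entire, and*
$$
p-a_0x^N-\sum_{j=1}^m\frac{b_j\rho_j}{x-z_j}\in\mathcal P_N.
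$$

*(ii) Suppose $g_0=cx^r+O(x^{r+1})$ at the origin, with an integer $r\ge-1$. Then for every polynomial $f$ of degree at most $N+r$,*
$$
\langle p,f\rangle=c\,\Gamma(M+r+1)f_{[N+r]}+\sum_{j=1}^m a_j\kappa_jf(\bar z_j).
$$

*(iii) If $e=0$ and $p=0$, then $g=0$.*

***Recursion in $N$.***—For $N=0$, parts (i) and (iii) exclude nonzero homogeneous solutions. So $\mathcal D_0\ne0$ whenever all $\operatorname{Re}n_j>0$.

Now take real $n_j>0$ and suppose $\mathcal D_N\ne0$. Passing to $N+1$ multiplies $\phi_0$ by $x$. In (5), move the new factor $y$ from the measure on $\gamma_{0l}$ to the corresponding row of the kernel. Since
$$
\frac{y}{x(x-y)}=\frac1{x-y}-\frac1x,
$$
these rows change from $L(y,s)$ to $L(y,s)-L(0,s)$. This is a rank-one change, and it gives $\mathcal D_{N+1}=\chi_0^0(0)\,\mathcal D_N$.

By the Lemma, $P_0$ is the monic orthogonal polynomial of degree $N$. Its squared norm is $\Gamma(M+1)\chi_0^0(0)$, so $\chi_0^0(0)>0$. Andréief's identity and induction on $N$ give
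$$
G(N+1)Z^{(2)}=\det\big(\langle x^a,x^b\rangle\big)_{a,b=0}^{N-1}=\frac{G(M+1)}{G(\nu+1)}\,\frac{\mathcal D_N}{\mathcal D_0}.\tag{16}
$$
Appendix B shows that $G(\nu+1)K\mathcal D_0=1$. This proves (7) for positive indices, and analytic continuation proves the Proposition.

***Two families of functions.***—For $j\ge1$ and $f\in\mathcal P_N$, the Lemma gives
$$
P_0-x^N,\quad P_j,\quad Q_0,\quad Q_j-\frac{\rho_j}{x-z_j}\ \in\ \mathcal P_N,\tag{17}
$$
$$
\langle P_0,f\rangle=\langle Q_j,f\rangle=0,\qquad
\langle P_j,f\rangle=\kappa_jf(\bar z_j),\qquad
\langle Q_0,f\rangle=\Gamma(M)f_{[N-1]}.\tag{18}
$$
The solutions of (3) are holomorphic in the indices where $\mathcal D_N\ne0$, so (17) persists there. By the same analyticity, it suffices to prove the identities of Theorems 1 and 2 for real $n_j>2$. In that range, integration by parts produces no boundary terms at the points.

### B. The real and quaternion ensembles

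***Relations between the forms.***—For symmetric data the form $\langle\cdot,\cdot\rangle$ is symmetric. For rational $f,g$ with at most simple poles at $z_1,\dots,z_m$,
$$
\langle xf,g\rangle-\langle f,xg\rangle=\langle Df,g\rangle,\qquad
[Df,g]=-[f,Dg]=\langle f,g\rangle.\tag{19}
$$
The first identity is $\int\partial_\lambda\big(f(\lambda)g(\bar\lambda)\omega\big)\,d^2\lambda=0$.

For the second, note that $vDf=-(vf)'$. So the first integral in (8), with $Df$ in place of $f$, equals $\int_{\mathbb R}fgv^2$. Write $y=\operatorname{Im}\lambda$ and $\tilde\omega=e^{2y^2}\omega$. Then
$$
\tilde\omega\,Df=-\partial_\lambda(\tilde\omega f),\qquad
-i\partial_\lambda\varepsilon=-\delta(y)+\sqrt{2/\pi}\,e^{-2y^2}.
$$
The second term of (8) therefore equals $-\int_{\mathbb R}fgv^2+\sqrt{2\pi}\langle f,g\rangle$, and the line integrals cancel. The calculation of $[f,Dg]$ is the same with $\partial_{\bar\lambda}$.

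***Real matrices.***—We use Sinclair's formula [20] for averages of products over the eigenvalues. In our notation it reads
$$
Z^{(1)}=\frac{\operatorname{Pf}\mathsf U}{c_N},\qquad
\mathsf U_{ab}=\sqrt{2\pi}\big([x^b,x^a]-[x^a,x^b]\big),\qquad
c_N=2^{N(N+1)/4}\prod_{l=1}^N\Gamma(l/2).
$$
Here $0\le a,b<N$, and for odd $N$ the matrix $\mathsf U$ is bordered antisymmetrically by the vector $\mathsf b$.

For either parity, the squared Pfaffian is $\det(\mathsf b\mathsf b^T-\mathsf U)$. The entries of this matrix are $2\sqrt{2\pi}\,[x^a,x^b]$. The duplication formula gives $(8\pi)^{N/2}/c_N^2=\mathfrak m_N/G(N+1)$. Thus
$$
\big(Z^{(1)}\big)^2=\mathfrak m_N\,Z^{(2)}\,
\frac{\det([x^a,x^b])_{a,b<N}}{\det(\langle x^a,x^b\rangle)_{a,b<N}}.\tag{20}
$$

Let $q=\prod_j(x-z_j)$, and let $c$ run over $0,\dots,N-m-2$. In the first argument of the numerator and of the denominator use, respectively, the bases
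$$
\big(1,x,\dots,x^m,\ D(qx^c)\big),\qquad \big(x^{N-1},1,\dots,x^{m-1},\ qx^c\big).
$$
Their determinants relative to the monomials are $1$ and $(-1)^{N-1}$. In the second argument of both, use one basis that begins with $Q_0,P_1,\dots,P_m$. These polynomials are independent by (18).

By (19), the last $N-m-1$ rows of the two matrices coincide. By (18), these rows vanish in the first $m+1$ columns, since $q(\bar z_j)=0$. So only the upper left blocks survive in the ratio. The block in the numerator is the matrix in (10). By (18), the block in the denominator has determinant
$$
\Gamma(M)\prod_j\kappa_j\prod_{j<k}(\bar z_k-\bar z_j).
$$
This proves (10).

***The determinant $J$.***—Here we allow all $\operatorname{Re}n_j>-1$. Write $\mathbf r=\big(1,\frac{\rho_1}{x-z_1},\dots,\frac{\rho_m}{x-z_m}\big)$. Suppose a linear combination $h$ of these functions is annihilated by every $\ell_a$. The function
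$$
f(x)=\frac{e^{x^2/2}}{W(x)}\int_x^{+\infty}h(t)W(t)e^{-t^2/2}dt
$$
solves $Df=h$.

If $n_j\ne0$, the condition $\ell_j(h)=0$ says that the integral is $(x-z_j)^{n_j}$ times a function holomorphic at $z_j$. If $n_j=0$, it says that $h$ has no pole at $z_j$. In both cases $f$ is holomorphic at $z_j$. It therefore has no jump across any cut, and is entire.

For $\operatorname{Re}x\ge0$ and $|x|\ge R$, integration along the horizontal ray shows that $f$ grows at most polynomially. Since $\ell_0(h)=0$, the same argument with $-\infty$ applies in the left half-plane. So $f$ is a polynomial. If $f\ne0$, then $Df$ is unbounded at infinity, whereas $h$ is bounded there. Hence $h=0$, and $J\ne0$.

***Quaternion matrices.***—The $N/2$ pairs of eigenvalues have density proportional to
$$
\prod_i|\lambda_i-\bar\lambda_i|^2e^{-|\lambda_i|^2}\prod_{i<l}|\lambda_i-\lambda_l|^2|\lambda_i-\bar\lambda_l|^2.
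$$
By de Bruijn's formula [21] and (19), $Z^{(4)}$ is a constant depending only on $N$ times $\operatorname{Pf}(\langle Dx^a,x^b\rangle)_{a,b<N}$.

Let $\mathbf q=(P_0,Q_1,\dots,Q_m)$. By (17), the space $q^{-1}\mathcal P_{N+m+1}$ is the direct sum of $\mathcal P_N$ and the span of $\mathbf q$. Let $\Pi$ be the projection onto $\mathcal P_N$. By (18), $\langle Df,g\rangle=\langle\Pi Df,g\rangle$ for $f,g\in\mathcal P_N$. Therefore
$$
\big(Z^{(4)}\big)^2=Z^{(2)}\det(\Pi D)/\mathfrak m_N.
$$
The constant is fixed at $n=0$. There $\Pi D$ is the tridiagonal truncation of $x-\partial_x$, with determinant $(N-1)!!=\mathfrak m_N$.

In the top exterior power of $q^{-1}\mathcal P_{N+m+1}$,
$$
\begin{aligned}
\mathbf q\wedge D1\wedge\dots\wedge Dx^{N-1}
&=\det(\Pi D)\ \mathbf q\wedge1\wedge\dots\wedge x^{N-1}\\
&=\det(\Pi D)\ \mathbf r\wedge D1\wedge\dots\wedge Dx^{N-1}.
\end{aligned}
$$
The second step uses (17), the fact that $Dx^c$ has leading term $x^{c+1}$, and a cyclic permutation of sign $(-1)^N=1$.

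Thus $\det(\Pi D)$ is the determinant of the matrix expressing $\mathbf q$ through $\mathbf r$ modulo $D\mathcal P_N$. Every $\ell_a$ vanishes on $D\mathcal P_N$, so this determinant is $\det(\ell_a(\mathbf q_b))/J$. This proves (11) and completes Theorem 1.

### C. Isomonodromic equations and Painlevé V

***Commutators.***—Put $E_j(x)=(x-z_j)^{n_j}e^{x\bar z_j}$ for $0\le j\le m$. Up to the choice of branches, $\phi_j=E_j/W$. For any derivative $\partial$, write $(\hat\partial g)_j=E_j^{-1}\partial(E_jg_j)$. For $i\ge1$, the definition (3) gives
$$
\begin{aligned}
([x,\mathcal C]g)_j&=-\alpha_j(g),&\qquad ([\hat\partial_x,\mathcal C]g)_j&=\frac{\eta_j(g)}{x-z_j},\\
([\hat\partial_{\bar z_i},\mathcal C]g)_j&=-\delta_{ij}\,\alpha_j(g),& ([\hat\partial_{z_i},\mathcal C]g)_j&=-\delta_{ij}\,\frac{\eta_j(g)}{x-z_j},
\end{aligned}\tag{21}
$$
and
$$
\alpha_j(\hat\partial_xg)=\bar z_j\alpha_j(g)+\eta_j(g),\qquad
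\eta_j(xg)=z_j\eta_j(g)+n_j\alpha_j(g).\tag{22}
$$
The formulas containing $\hat\partial_x$ use integration by parts. We apply them only to $\chi^a$, $\psi^a$ and their multiples by $x$. For these, $\sum_{k\ge1}\phi_kg_k$ is holomorphic on $|x|=R$ by Appendix A, so the circle gives no boundary terms.

Let $X_{aj}=\eta_j(\psi^a)$ and $Y_{aj}=\alpha_j(\chi^a)$. Let $\chi$ and $\psi$ be the matrices with rows $\chi^a$ and $\psi^a$. Apply the four operators in (21) to (3) and compare sources. Uniqueness of the solution gives
$$
(x-\mathsf z)\psi=A\chi,\qquad(\hat\partial_x-\bar{\mathsf z})\chi=B\psi,\tag{23}
$$
$$
\hat d\chi=\big([d\bar{\mathsf z},Y]+x\,d\bar{\mathsf z}\big)\chi-B\,d\mathsf z\,\psi,\qquad
\hat d\psi=\big([d\mathsf z,X]+d(\mathsf z\bar{\mathsf z})-d\mathsf z\,\hat\partial_x\big)\psi+A\,d\bar{\mathsf z}\,\chi.\tag{24}
$$

Apply $\eta_j$ to the first equation in (23), and $\alpha_j$ to the second. By (22),
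$$
(AB)_{aj}=n_j\delta_{aj}+(z_j-z_a)X_{aj},\qquad
(BA)_{aj}=n_j\delta_{aj}+(\bar z_a-\bar z_j)Y_{aj}.\tag{25}
$$
This gives the diagonals of $AB$ and $BA$. It also shows that $[d\mathsf z,X]+d(\mathsf z\bar{\mathsf z})=\Theta$ and $[d\bar{\mathsf z},Y]=\tilde\Theta$.

Now apply $\hat d$ to (23), and reduce the result using (23)–(25). The vectors $\chi^a,\psi^a$ are linearly independent because their sources are. Comparing their coefficients yields (13).

***The τ-function.***—Let $\partial$ be $\partial_{\bar z_i}$ or $\partial_{z_i}$, and put $\theta=\partial\log E_k$ on $\gamma_{kj}$. By (4), the derivative of $L(y,s)\,d\mu(s)$ is $(\theta(s)-\theta(y))L\,d\mu$ plus a kernel of rank one. The first part cancels in every term of (5). The second is $-\hat e\otimes\alpha_i$ or $-\hat e\otimes\eta_i$, where $\hat e$ is the source of $\chi^i$ or $\psi^i$, respectively. Together with (7), this gives
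$$
\partial_{\bar z_i}\log\tau=Y_{ii}+n_iz_i,\qquad \partial_{z_i}\log\tau=X_{ii}+n_i\bar z_i.
$$

Apply $g\mapsto\eta_i(\hat\partial_xg)$ to row $i$ of the first equation in (23), and $g\mapsto\alpha_i(xg)$ to row $i$ of the second. Using (22) and (23), we obtain
$$
(1+n_i)X_{ii}+n_i\bar z_i=(A\bar{\mathsf z}B+ABX)_{ii},\qquad
(1-n_i)Y_{ii}+n_iz_i=(B\mathsf zA-BAY)_{ii}.
$$
Substituting (25) gives (14). This proves Theorem 2(a).

***The linear systems.***—Write $\delta p=W^{-1}d(Wp)$. In (24), use (23) to substitute
$$
x\chi=(x-\hat\partial_x)\chi+\bar{\mathsf z}\chi+B\psi,\qquad
-\hat\partial_x\psi=(x-\hat\partial_x)\psi-\mathsf z\psi-A\chi.
$$
Multiplying column $j$ by $\phi_j$ and summing over $j$ gives
$$
\delta\binom PQ=\mathcal A\binom PQ+\binom{d\bar{\mathsf z}\,DP}{d\mathsf z\,DQ}.
$$
Since $d\ell_b(p)=\ell_b(\delta p)$ and $\ell_b(Dp)=0$, the equation for $\Xi^{(4)}$ follows.

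Along symmetric variations, $d[f,p]=[\delta f,p]+[f,\delta p]$. By (12) and (19), the $(p,b)$ entry of $d\Xi^{(1)}-\mathcal A\Xi^{(1)}-\Xi^{(1)}\mathcal B$ is
$$
\langle h_b,p\rangle-\langle x^b,p\rangle\,d\zeta,
$$
where $\zeta=\bar z_a$ for $p=P_a$ and $\zeta=z_a$ for $p=Q_a$. For $p=P_j$ with $j\ge1$, both terms equal $\kappa_j\bar z_j^{\,b}\,d\bar z_j$ by (18). In the other cases both vanish, by (18), $N\ge m+1$ and $dz_0=0$. This proves (15) for large indices.

The entries $[x^b,Q_j]$ continue meromorphically by (19), because $n_j/(x-z_j)$ is a polynomial plus $D$ of a polynomial. This completes Theorem 2.

***One point.***—Take $m=1$, $n=n_1$, $t=|z_1|^2$ and $\sigma=t\,\frac d{dt}\log\mathcal D_N$. Put
$$
k_1=A_{00}A_{11}B_{01}B_{10},\qquad k_2=A_{01}A_{10}B_{00}B_{11}.
$$
Theorem 2(a) gives $A_{11}B_{11}=\sigma'+n$ and
$$
k_1-k_2=t\sigma'',\qquad k_1+k_2=\sigma-t\sigma'+\sigma'(2\sigma'+2n+N),\qquad k_1k_2=\sigma'^2(\sigma'+n)(\sigma'+n+N).
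$$
The identity $(k_1-k_2)^2=(k_1+k_2)^2-4k_1k_2$ is then the Painlevé V equation of [1].

### D. The large-$N$ limit

Fix the contours and divide $\phi_0$ by $R^N$. This divides $P_0$ and $Q_0$ by $R^N$, and leaves $\mathcal D_N$ and the other $P_j,Q_j$ unchanged.

The kernel (4) is now bounded uniformly in $N$. To see this near a crossing, push the circle outwards, collecting a bounded residue if necessary. On the keyholes $\gamma_{0j}$, the measures $d\mu$ and $d\mu/s$ have mass $O(e^{-cN})$. Up to an error of this size, the operator $1-L$ is therefore block triangular. One diagonal block is the identity, and the other is the operator without the index $0$. Hence $\mathcal D_N=\mathcal D_\infty+O(e^{-cN})$.

Suppose $\mathcal D_\infty\ne0$. For each of our sources, the components $g_j$ with $j\ge1$ then converge at the same rate, uniformly in $|x|\ge R$. Write $S=\sum_{j\ge1}\phi_jg_j$, which is $O(e^{C|x|})$. Formula (A1) below gives
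$$
p(x)=\phi_0(x)e_0(x)+S(x)-\frac{\phi_0(x)}{2\pi i}\oint_{|s|=2|x|}\frac{S(s)}{\phi_0(s)}\frac{ds}{s-x}.
$$
The last term is $O(2^{-N}e^{2C|x|})$.

Return to the original normalisation and enlarge $C$. For $|x|\ge R$ and $j\ge1$,
$$
P_j-P_j^\infty,\ \ Q_j-Q_j^\infty=O(e^{-cN+C|x|}),\qquad
P_0-\phi_0,\ \ Q_0-\phi_0/x=O(R^Ne^{C|x|}).
$$
The first two differences are entire, so their bound extends into the disc. Likewise $P_0,Q_0=O(R^N)$ there. The Gaussian factors in (8) and (9) now show that the last $m$ columns of (10) and (11) converge exponentially fast.

For the first columns, note that $v\phi_0=x^N|x|^\nu e^{-x^2/2}$ for real $|x|\ge R$. The function $W\phi_0e^{-x^2/2}$ is the same, with an extra factor $e^{i\pi\nu}$ for $x<0$. Hence
$$
\ell_a(P_0)=\mathfrak m_M\big(\varpi_a+O(e^{-cN})\big).
$$
In $[x^a,Q_0]$, replace $\int_y^\infty x^av\,dx$ by $\mathsf b_a\mathbf 1_{y<0}$. Both the resulting error and the planar term of (8) are $O(N^C\Gamma(N/2))$, which is exponentially smaller than $\mathfrak m_{M-1}$. So
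$$
[x^a,Q_0]=\tfrac12(-1)^{N-1}\mathfrak m_{M-1}\big(\mathsf b_a+O(e^{-cN})\big).
$$
Since $\mathfrak m_M\mathfrak m_{M-1}=\sqrt{2/\pi}\,\Gamma(M)$, Theorem 3 follows wherever $\mathcal D_\infty\ne0$.

At $n=0$, (7) gives $\mathcal D_N=1$, and so $\mathcal D_\infty=1$. The zeros of $\mathcal D_\infty$ therefore form a proper analytic subset of the space of symmetric indices. The normalised squares of $Z^{(1)}$ and $Z^{(4)}$ are holomorphic in the indices. The maximum principle, on discs whose boundaries avoid that subset, extends the convergence and its rate across it. This proves Theorem 3.

## IV. Discussion

Theorem 2(a) with $m=1$ contains the Painlevé V equation of [1]. Theorems 1 and 2 extend that result to several points and to the real and quaternion ensembles. One isomonodromic system serves all three symmetry classes, and the passage from $\beta=2$ to $\beta=1,4$ involves only linear equations and minors.

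Formulas (7), (10) and (11) hold in a complex neighbourhood of $n=0$, where $\mathcal D_N$ is close to $1$. They may therefore be differentiated there to take the replica limit. By Theorem 3, at fixed points the derivatives in the indices of the normalised partition functions commute with $N\to\infty$.

Uniqueness of the continuation from integers enters once, in Appendix B. Carlson's theorem is applied there to the logarithm of a zero-free function, which grows only polynomially.

A point at the origin is covered only by continuity. Theorem 3 concerns fixed points: limits elsewhere in the spectrum, including its edge, are not proved here.

## Appendix A: Proof of the Lemma

When the cuts are bent, "segment", "ray" and "line" mean images of straight ones under the diffeomorphism of Sec. II.

**(i)** The function $g_k$ is holomorphic near $\Gamma_{kj}\setminus\{0\}$ and inside the small circle of $\gamma_{kj}$. Shrinking the small circles therefore continues $g_j$, for $j\ge1$, to the complement of $\bigcup_k\Gamma_{kj}$.

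If $\gamma_{kj}$ is enlarged so as to enclose $x$, the $k$-th term of $(\mathcal Cg)_j(x)$ increases by $\phi_kg_k/\phi_j$. So the sum of that term and $\phi_kg_k/\phi_j$ is holomorphic across $\Gamma_{kj}\setminus\{0\}$, including at $z_j$. In particular, $\phi_kg_k+\phi_jg_j$ has no jump on $\Gamma_{kj}$.

It follows that $S=\sum_{j\ge1}\phi_jg_j$ is holomorphic in $\Omega_0$, and
$$
g_0=e_0-(S/\phi_0)_+.\tag{A1}
$$
Here $(\cdot)_+$ is the part with non-negative powers of the Laurent series in $|x|\ge R$, an entire function. It also follows that the only singularities of $p$ in $\mathbb C\setminus\{0\}$ are the poles supplied by the sources. So far the sign of $\operatorname{Re}n_j$ has not been used.

By (A1), $p=a_0x^N+O(x^{N-1})$ at infinity. At the origin, $\phi_0g_0$ vanishes like a positive power. So the Cauchy integrals $g_j$, $j\ge1$, and $p$ are bounded there. Liouville's theorem gives (i).

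Moving the contours slightly off the rays also shows that $g_j=a_j+O(1/x)$ at infinity for $j\ge1$, uniformly in direction. Hence $\phi_0g_0=p-S=O(e^{C|x|})$.

**(ii)** Let $V(t)=\prod_k(\bar t-\bar z_k)^{n_k}$. For $\lambda\in\Omega_j$ define
$$
I_j(\lambda)=\omega(\lambda)e^{|\lambda|^2}\int^\lambda f(\bar t)\,e^{-\lambda\bar t}\,\frac{V(t)}{V(\lambda)}\,d\bar t,
$$
with $V$ continued along the path. For $j\ge1$ the path is the segment from $z_j$. For $j=0$ it comes from infinity along the ray from the origin through $\lambda$.

The function $\omega e^{|\lambda|^2}/V(\lambda)$ is locally holomorphic, so $\partial_{\bar\lambda}I_j=f(\bar\lambda)\omega$. With matching branches, and $E_j$ as in Sec. III C,
$$
\phi_jI_j=E_j(\lambda)\int^\lambda f(\bar t)V(t)e^{-\lambda\bar t}\,d\bar t.\tag{A2}
$$

Put $U=\sum_{j=0}^m\phi_jg_jI_j$. We first show that $U$ has no jumps. For $\lambda$ near $\Gamma_{kj}\setminus\{0\}$, deform the path of $I_k$ so that it passes through $z_j$. Then $\phi_k(I_k-I_j)$ is given by (A2), with index $k$ and upper limit $z_j$. It is thus holomorphic across the cut and at $z_j$. Hence
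$$
\phi_kg_kI_k+\phi_jg_jI_j=(\phi_kg_k+\phi_jg_j)I_j+g_k\,\phi_k(I_k-I_j)
$$
is smooth across $\Gamma_{kj}$ away from its endpoints. Where two cuts cross, their labels are disjoint, and the argument applies to each pair separately. Near $z_j$, the function $U=pI_j+\sum_{k\ne j}g_k\phi_k(I_k-I_j)$ is bounded.

So $\partial_{\bar\lambda}U=p(\lambda)f(\bar\lambda)\omega$ away from the origin. By Stokes' theorem,
$$
\langle p,f\rangle=\frac1{2\pi i}\Big(\lim_{T\to\infty}\oint_{|\lambda|=T}-\lim_{T\to0}\oint_{|\lambda|=T}\Big)U\,d\lambda.\tag{A3}
$$

At infinity, the term $j=0$ of $U$ has Gaussian decay. For $j\ge1$, choose the path in (A2) straight near $z_j$ and with $|\arg((t-z_j)/\lambda)|\le\pi/4$. This is possible because the bending is small. Watson's lemma gives $\phi_jI_j=\kappa_jf(\bar z_j)/\lambda+o(1/\lambda)$, uniformly in direction. The large circle therefore contributes $\sum_{j\ge1} a_j\kappa_jf(\bar z_j)$.

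At the origin, the terms $j\ge1$ are bounded. Take $f=x^b$. The part of the path with $|t|\le R$ contributes $O(|\lambda|^{\operatorname{Re}M})$ to $\phi_0I_0$. On the rest, substitute $s=\lambda\bar t>0$ to obtain
$$
-\lambda^{N-b-1}\int_{R|\lambda|}^\infty s^{b+\nu}e^{-s}\prod_k(1-\lambda\bar z_k/s)^{n_k}\,ds
=-\lambda^{N-b-1}\big(\Gamma(b+\nu+1)+o(1)\big).
$$
Multiplying by $g_0$ and inserting into (A3) proves (ii).

**(iii)** If $g_0\not\equiv0$, let $r$ be its exact order at the origin. Then (ii) gives $\langle p,x^{N+r}\rangle\ne0$, contrary to $p=0$. So $g_0=0$. For every polynomial $f$, the function $U$ is now entire and tends to zero at infinity. Hence $U=0$.

Fix $\lambda$ outside all lines through two of the points. The segments from $z_1,\dots,z_m$ to $\lambda$ form a tree. On its $j$-th branch put the measure
$$
\phi_j(\lambda)g_j(\lambda)\,e^{-\lambda\bar t}\,\frac{V(t)}{V(\lambda)}\,d\bar t.
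$$
Since $U(\lambda)=0$ for all $f$, this measure annihilates all polynomials in $\bar t$. Its Cauchy transform vanishes near infinity, and hence on the connected complement of the tree. By Plemelj's formula the measure is zero. Thus $g_j(\lambda)=0$ for all $j$, which proves (iii). ∎

## Appendix B: The determinant $\mathcal D_0$ beyond integer indices

Put $\varrho(n)=G(\nu+1)K\mathcal D_0$. By Sec. III A, this function is holomorphic and has no zeros when all $\operatorname{Re}n_j>0$. We prove that $\varrho=1$.

**(i) Growth.** The kernel $L(y,s)$ is holomorphic in $y$ within a fixed distance of each keyhole, and is bounded there by $e^{C(1+|n|)}$. On the rays,
$$
|\phi_k/\phi_j|\le(2+|s|)^{C(1+|n|)}e^{-c|s|}.
$$
Divide $\gamma$ into short arcs, numbered by their distance from the origin. The $k$-th arc has $|\mu|$-mass at most $e^{C(1+|n|)^2-c'k}$. On each arc expand $L$ in a geometrically convergent Taylor series in $y$.

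This writes the operator on $L^2(|\mu|)$ as a series of rank-one operators that converges absolutely in trace norm. So the operator is of trace class, with determinant (5).

Keeping $l$ Taylor terms on each of the first $l$ arcs shows that singular value number $l^2+1$ is at most $e^{C(1+|n|)^2-c''l}$. Bounding the determinant by the product of $1+s_i$ over the singular values $s_i$ gives $\log|\mathcal D_0|\le C(1+|n|)^6$. Since $|\log G(1+\zeta)|\le C(1+|\zeta|)^3$ in the right half-plane,
$$
\log|\varrho(n)|\le C(1+|n|)^6.\tag{B1}
$$

**(ii) Positive integers.** Now $\phi_k/\phi_j=E_k/E_j$ is meromorphic. Functions in the range of the operator are holomorphic near the cuts. On such functions the contributions of the two banks cancel, and only the residues at the $z_j$ remain.

The determinant can therefore be computed on the $\nu$-dimensional space of vectors $(y_1,\dots,y_m)$ with $y_j=E_jg_j\in e^{x\bar z_j}\mathcal P_{n_j}$. By (A1), $E_0g_0+\sum_ky_k$ is the Taylor polynomial $T_0\big(\sum_ky_k\big)$ of degree less than $\nu$ at the origin.

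Let $T_jy$ be $e^{x\bar z_j}$ times the Taylor polynomial of $e^{-x\bar z_j}y$ at $z_j$, of degree less than $n_j$. Then $T_jy_j=y_j$, and $1-L$ acts as the composition
$$
(y_k)_k\ \longmapsto\ y=T_0\Big(\sum_ky_k\Big)\in\mathcal P_\nu\ \longmapsto\ (T_jy)_j.
$$
Use the bases $x^ae^{x\bar z_j}/a!$ and $x^l$. The confluent Vandermonde formula gives the determinants of the two maps as
$$
\frac{\prod_{j<k}(\bar z_k-\bar z_j)^{n_jn_k}}{G(\nu+1)},\qquad
\prod_{j<k}(z_k-z_j)^{n_jn_k}\prod_jG(1+n_j)\,e^{-n_j|z_j|^2}.
$$
Their product is $1/(G(\nu+1)K)$. Thus $\varrho=1$ at all positive integer points.

**(iii) The branch of the logarithm.** Normalise $\log\varrho$ to vanish at $(1,\dots,1)$. We show that it vanishes at every positive integer point $n$. This means that $\varrho$ has winding number zero along the real segment from $(1,\dots,1)$ to $n$.

Dilate all points and contours by a factor $t\ge1$. The winding number does not change, because $\varrho$ is continuous, has no zeros, and equals $1$ at both ends. By (16), $\varrho$ has the same argument on the segment as $\mathcal D_N$, for every $N$. Hadamard's inequality gives
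$$
|\mathcal D_N-1|\le\sum_{r\ge1}\frac{r^{r/2}\Lambda^r}{r!},\qquad
\Lambda=\int_\gamma\sup_s|L(y,s)|\,|d\mu(y)|.
$$

Multiply each $\phi_j$, $j\ge1$, by $e^{-|z_j|^2/2}$. This conjugates the operator and preserves $\mathcal D_N$. On the undilated $\gamma_{kj}$ with $k\ge1$,
$$
|x-z_k|^2-|x-z_j|^2\ge c(1+|x|).
$$
So these keyholes contribute $O(t^Ce^{-c't^2})$ to $\Lambda$, uniformly in $N$. For fixed $t$, the keyholes $\gamma_{0j}$ contribute an amount exponentially small in $N$, because they lie strictly inside the large circle.

Taking $t$ large and then $N$ large gives $|\mathcal D_N-1|<1$ on the whole segment. The winding number is zero.

**(iv) Continuation.** Fix all indices but one at positive real values, and call the remaining one $\zeta$. For $\operatorname{Re}\zeta\ge1$, put $a=|\zeta|^2$. The disc with centre $a$ and radius $a$ lies in the right half-plane. It contains $1$ and $\zeta$, both at distance at least $1/2$ from its boundary.

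By (B1), the function $h=C'(1+a)^6-\log\varrho$ has positive real part in this disc for a suitable $C'$. The Schwarz–Pick inequality, applied to $h$ and $1/h$, gives $|h(\zeta)|\le(4a)^2|h(1)|$. So $\log\varrho$ grows at most polynomially in $\operatorname{Re}\zeta\ge1$.

Carlson's theorem [22] states that a function holomorphic in this half-plane, of exponential type less than $\pi$ and zero at the positive integers, vanishes identically. Apply it to each index in turn, starting from (iii). This gives $\log\varrho=0$. ∎
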